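# SHARP INTEGRABILITY OF THE CONSUMPTION MULTIPLIER UNDER A JOINT INVESTMENT-CONSUMPTION CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed convex constraint imposed jointly on investment and consumption adds a consumption multiplier to the dual problem, which has therefore been posed in the nonreflexive space $L^1$. We ask how integrable the optimal multiplier really is. The market is Brownian with bounded random coefficients. The two utility functions have relative risk aversion bounded above and, on average, away from zero, and they are not both logarithmic. We prove that the paths of the multiplier lie in $L^p$, for all markets and initial wealths, if and only if the constraint satisfies an explicit error bound near zero consumption. If the bound fails, an arbitrarily small random change of the interest rate destroys this integrability almost surely, for a suitable initial wealth. With two or more stocks, no superlinear moment is finite for all constraints, so $L^1$ is sharp. For compact or polyhedral constraints and relative risk aversion at most one, $L^2$ suffices. For the relative value at risk constraint the sharp pathwise exponent is $2$, except at one value of the Sharpe ratio, where it drops to $4/3$ if there are at least two stocks.

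*2020 Mathematics Subject Classification.* Primary: 91G10; Secondary: 49N15, 93E20.

*Key words and phrases.* Investment, consumption, duality, fictitious market, error bound, dynamic risk constraint.

## 1. Introduction

Convex duality is a standard way of adding constraints to the investment-consumption problem of Merton [14]. When only the portfolio is constrained, Cvitanić and Karatzas [3] embed the market into a family of unconstrained fictitious markets. These are indexed by a multiplier in the Hilbert space $L^2$, where an optimal multiplier is found for relative risk aversion at most one. Kramkov and Schachermayer [9] treat incomplete semimartingale markets, and Larsen and Žitković [10] add convex portfolio constraints to that setting. Li and Zheng [12] characterize the primal and dual optimizers by forward-backward equations.

Liu, Yiu and Teo [13] extended the fictitious markets to constraints that couple the portfolio with the consumption rate, as dynamic risk limits do. Their multiplier has one more component, which changes the price of consumption. The dual functional is then no longer coercive on $L^2$. They therefore minimize it on $L^1$, by a method for nonreflexive spaces used earlier by Cuoco [2].

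For power utility and separate constraints on investment and consumption, Cheridito and Hu [1] show that the optimal consumption rate is bounded and the optimal portfolio is of BMO type. Hu, Shi and Xu [7] treat coupled constraints for power, logarithmic and exponential utilities by backward equations. As far as we know, the $L^1$ property in [13] remains the only general statement on the size of the consumption multiplier.

A lack of coercivity does not tell us where the minimizer lies. In this paper we ask whether the optimal multiplier ever leaves $L^2$, and which feature of the constraint decides this. The deciding quantity is the distance by which a feasible portfolio must be moved to make room for a small rate of consumption. For bounded markets and utilities satisfying (2.2) below, not both logarithmic, a bound on this distance is necessary and sufficient for the paths of the multiplier always to lie in $L^p$. When the two utilities are the same power function, the criterion also decides integrability in expectation.

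It follows that $L^1$ cannot be improved over the constraint sets admitted in [13]. On the other hand, for compact or polyhedral constraints and the utilities of [13], the optimizer always lies in the Hilbert space of [3].

The main work is in the necessity. We prescribe a strategy that presses against the constraint, and we solve forward for the marginal value of wealth which would justify it. We then choose the future interest rate so that this marginal value is the correct one. Such a choice is possible because only a logarithmic investor has a marginal value of wealth that ignores the interest rate.

Section 2 describes the model, and Section 3 constructs the optimal fictitious market in the form needed later. Section 4 contains the main theorem and its proof. In Section 5 we compute the exponent for the risk constraint of [13] and for other examples. Section 6 concludes, and an estimate near the terminal time is proved in the Appendix.

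## 2. Model and problem

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$. A *market* is a progressively measurable triple $(r,\theta,\sigma)$ such that $r,\theta,\sigma,\sigma^{-1}$ are bounded. Here $r$ is the interest rate, $\sigma$ is the volatility matrix and $r\mathbf 1+\sigma\theta$ is the vector of appreciation rates. An *$\varepsilon$-perturbation* of this market is a market $(r',\theta,\sigma)$ with $|r'-r|\le\varepsilon$.

We write $L^p$ for $L^p(dt\times P)$ and $L^p(0,T)$ for the space of paths. The letter $M$ denotes a finite positive constant that may change from line to line.

The constraint is a closed convex set $B\subset\mathbb R^{d+1}$ containing a point $(\bar\pi,k)$ with $k>0$. A progressively measurable strategy $(\pi,c)$ is *admissible* if $(\pi,c)\in B$, $c\ge0$ and $\int_0^T(|\pi|^2+c)\,dt<\infty$ a.s. Its wealth satisfies
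$$dX=X\big[(r+\pi^\top\sigma\theta-c)\,dt+\pi^\top\sigma\,dW\big].\tag{2.1}$$
Its *stream* is $C(t)=c(t)X(t)$ for $t<T$, together with $C(T)=X(T)$. The constant strategy $(\bar\pi,k)$ has wealth $\bar X$ and stream $\bar C$.

The utilities $U_1,U_2:(0,\infty)\to\mathbb R$ are increasing, strictly concave and continuously differentiable, with $U_i(0):=U_i(0+)$. Throughout, we assume that for some $0<a<1\le b$ and $K\ge1$,
$$s^{-b}U_i'(x)\le U_i'(sx)\le Ks^{-a}U_i'(x),\qquad s\ge1,\ x>0,\ i=1,2.\tag{2.2}$$
This holds whenever relative risk aversion lies between two positive constants. The case $b=1$ means that $xU_i'(x)$ is nondecreasing, and it covers the utilities used in the existence proof of [13]. We call $U_i$ *logarithmic* if $xU_i'(x)$ is constant.

We write $U$ for $U_1$ at times $t<T$ and for $U_2$ at time $T$. The same convention applies to $I=(U')^{-1}$ and $\widetilde U(y)=\sup_x[U(x)-xy]$. With $\ell(s)=\int_1^sv^{-b}dv$, condition (2.2) gives, for all $s,x,y>0$,
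$$U^+(x)\le M(1+x^{1-a}),\qquad xU'(x)\le2^b[U(2x)-U(x)],\tag{2.3}$$
$$U(sx)\ge U(x)+\ell(s)\,xU'(x),\qquad I(sy)\le\big(1+(K/s)^{1/a}\big)I(y).\tag{2.4}$$

For a process $F$ and a stopping time $\tau$, put
$$\langle F\rangle_\tau=E\Big[\int_\tau^TF(t)\,dt+F(T)\,\Big|\,\mathcal F_\tau\Big].$$
The primal problem is $V(x)=\sup\langle U(C)\rangle_0$, taken over admissible strategies with $X(0)=x>0$.

### 2.1. The fictitious markets

As in [13], for $\widetilde\gamma=(\gamma,\gamma_{d+1})\in\mathbb R^{d+1}$ let
$$\delta(\widetilde\gamma)=\sup_{(\pi,c)\in B}\,(-\pi^\top\gamma-c\gamma_{d+1}).$$
A *dual process* is a progressively measurable $\widetilde\gamma$ with $\gamma_{d+1}<1$ and
$$\int_0^T\big(|\gamma|^2+|\gamma_{d+1}|+|\delta(\widetilde\gamma)|\big)\,dt<\infty\quad\text{a.s.}$$
We set $\gamma_{d+1}(T)=0$. The associated state price density satisfies $H_{\widetilde\gamma}(0)=1$ and
$$dH_{\widetilde\gamma}=-H_{\widetilde\gamma}\big[(r+\delta(\widetilde\gamma))\,dt+(\theta+\sigma^{-1}\gamma)^\top dW\big].\tag{2.5}$$
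By Itô's formula, for every admissible strategy the nonnegative process
$$H_{\widetilde\gamma}X+\int_0^\cdot(1-\gamma_{d+1})H_{\widetilde\gamma}C\,dt\tag{2.6}$$
has drift $-H_{\widetilde\gamma}X[\delta(\widetilde\gamma)+\pi^\top\gamma+c\gamma_{d+1}]\le0$. It is thus a supermartingale, and
$$\langle U(C)\rangle_0\le\widetilde J(y,\widetilde\gamma)+xy,\qquad\widetilde J(y,\widetilde\gamma):=\big\langle\widetilde U\big(y(1-\gamma_{d+1})H_{\widetilde\gamma}\big)\big\rangle_0.\tag{2.7}$$
The dual problem is to minimize $\widetilde J(y,\widetilde\gamma)+xy$ over $y>0$ and dual processes $\widetilde\gamma$.

We write $H$ for the density with $\widetilde\gamma=0$. Both $H$ and $\bar X$ have moments of all positive and negative orders, uniformly in time.

## 3. The optimal fictitious market

This section is preparatory and adapts known arguments. The first-order condition is that of [9], the adjoint process is built as in [12], and the reduction to a weighted logarithmic problem is in the spirit of [8]. We give proofs because we need to start at a stopping time.

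Let $\tau<T$ be a stopping time, and let $\xi$ be $\mathcal F_\tau$-measurable, bounded and bounded away from zero. A *solution from $(\tau,\xi)$* consists of an admissible strategy on $[\tau,T]$ with $X(\tau)=\xi$, a dual process $\widetilde\lambda$, and a positive process $Y$ satisfying equation (2.5) for $\widetilde\lambda$ on $[\tau,T]$. Writing $\kappa=1-\lambda_{d+1}$, we require:

- (S1) $\delta(\widetilde\lambda)+\pi^\top\lambda+c\lambda_{d+1}=0$ a.e.;
- (S2) $U'(C)=\kappa Y$ a.e., and a.s. at time $T$;
- (S3) $XY+\int_\tau^\cdot CU'(C)\,dt$ is a martingale on $[\tau,T]$.

Let $C'$ be any stream started from wealth $\xi'$ at a stopping time $\varsigma\in[\tau,T)$. By (2.6) and (S3),
$$\langle U'(C)C'\rangle_\varsigma\le Y(\varsigma)\xi',\qquad\langle U'(C)C\rangle_\varsigma=Y(\varsigma)X(\varsigma).\tag{3.1}$$
Concavity then gives
$$\langle U(C')\rangle_\varsigma\le\langle U(C)\rangle_\varsigma+Y(\varsigma)(\xi'-X(\varsigma)).\tag{3.2}$$
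Applying (3.1) to two solutions in the same market, we also obtain
$$(Y^1-Y^2)(\varsigma)\,(X^1-X^2)(\varsigma)\le\big\langle(U'(C^1)-U'(C^2))(C^1-C^2)\big\rangle_\varsigma\le0.\tag{3.3}$$

**Lemma 3.1.** *In every market there is a solution from $(\tau,\xi)$.*

*Proof.* The streams from $(\tau,\xi)$ form a convex set, since a mixture of two wealth processes is generated by the wealth-weighted mixture of their strategies. Let $\mathcal C$ be the closure of this set in measure, where time carries Lebesgue measure plus a unit mass at $T$.

Since $\langle HC\rangle_\tau\le H(\tau)\xi$, Hölder's inequality gives
$$\sup_{C\in\mathcal C}E\langle C^q\rangle_\tau<\infty,\qquad0<q<1.\tag{3.4}$$
By (2.3), the family $\{U^+(C):C\in\mathcal C\}$ is uniformly integrable. Also, $U(\bar C)$ is integrable. Every sequence of nonnegative functions on a finite measure space has forward convex combinations converging a.e. in $[0,\infty]$ [4, Lemma A1.1]. Hence $E\langle U(\cdot)\rangle_\tau$ has a finite maximum on $\mathcal C$, attained at some $\widehat C$.

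Put $m=\widehat CU'(\widehat C)1_{\{\widehat C>0\}}$, which is integrable by (2.3). For $C'\in\mathcal C$ and $\varepsilon\le1/2$, the quotient
$$\varepsilon^{-1}\big[U(\widehat C+\varepsilon(C'-\widehat C))-U(\widehat C)\big]$$
is at least $2\ell(1/2)m$, and it increases as $\varepsilon\downarrow0$. Its integral is nonpositive. Monotone convergence with $C'=\bar C$ shows that $\widehat C>0$. For general $C'$ it gives
$$E\langle mC'/\widehat C\rangle_\tau\le E\langle m\rangle_\tau.\tag{3.5}$$

The process $Z(t)=\langle m\rangle_t$ is continuous and strictly positive. By martingale representation,
$$dZ=Z(-h\,dt+z^\top dW),\qquad h=m/Z,$$
with $\int_\tau^T(h+|z|^2)\,dt<\infty$ a.s. Define
$$(\pi,c)=\operatorname*{argmax}_{(\pi',c')\in B,\ c'>0}\Big\{h\log c'-c'-\tfrac12|\sigma^\top\pi'-\theta-z|^2\Big\}.\tag{3.6}$$
The objective is strictly concave with compact upper level sets. The maximizer is therefore unique and continuous in $(h,\sigma,\theta+z)$, and so it is progressively measurable.

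Set $\lambda=\sigma(\sigma^\top\pi-\theta-z)$ and $\kappa=h/c$. The first-order condition in (3.6) reads
$$\lambda^\top(\pi'-\pi)+\lambda_{d+1}(c'-c)\ge0\qquad\text{for all }(\pi',c')\in B,$$
which is (S1). Taking $(\pi',c')=(\bar\pi,k)$ yields
$$k\kappa+c+\tfrac12|\sigma^\top(\pi-\bar\pi)|^2\le k+h+\tfrac12|\theta+z-\sigma^\top\bar\pi|^2.\tag{3.7}$$
Moreover $\delta(\widetilde\lambda)=h-c-\pi^\top\lambda$. Thus $(\pi,c)$ is admissible and $\widetilde\lambda$ is a dual process.

Let $X$ and $C$ be the wealth and stream of $(\pi,c)$, and put $Y=Z/X$. By Itô's formula, $Y$ satisfies (2.5) for $\widetilde\lambda$. Since $\kappa Y=m/C$, (2.6) and Fatou's lemma give $E\langle m\widehat C/C\rangle_\tau\le E\langle m\rangle_\tau$. Adding (3.5) with $C'=C$, we find
$$E\big\langle m\,(C/\widehat C+\widehat C/C-2)\big\rangle_\tau\le0.$$
Hence $C=\widehat C$, and (S2) and (S3) follow. □

**Theorem 3.2.** *In every market and for every $x>0$, the solution from $(0,x)$ is unique. Its strategy is optimal, and $(Y(0),\widetilde\lambda)$ is the unique dual minimizer. The function $V$ is continuously differentiable, with $V'(x)=Y(0)$. Furthermore,*
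$$\pi,\lambda\in L^2,\qquad\lambda_{d+1},\ \delta(\widetilde\lambda)\in L^1.$$

*Proof.* A solution gives equality in (2.7), so both of its parts are optimal. The optimal stream $C$ is unique by strict concavity.

For any optimal strategy and any dual minimizer $(y,\widetilde\gamma)$, equality in (2.7) forces $y(1-\gamma_{d+1})H_{\widetilde\gamma}=U'(C)$ and makes (2.6) a martingale. Thus $yH_{\widetilde\gamma}X=Z$. Fixing the strategy determines $yH_{\widetilde\gamma}$, and hence $(y,\widetilde\gamma)$. Fixing the minimizer determines $X$, and hence the strategy.

By (2.4) and (3.2),
$$\ell(s)\,xY(0)\le V(sx)-V(x)\le(s-1)\,xY(0).$$
So $V$ is concave and differentiable with $V'(x)=Y(0)$, and $V'$ is therefore continuous.

By (2.2), we have $|\log m(T)|\le M(1+|\log X(T)|)$ and $\log^-X(T)\le M(1+\log^+Y(T))$. Together with (3.4) and $E[Y(T)\bar X(T)]<\infty$, this shows that $\log m(T)$ is integrable. Since $\log Z(t)\ge E[\log m(T)|\mathcal F_t]$, Itô's formula and localization give
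$$E\int_0^T\big(h+\tfrac12|z|^2\big)dt\le\log Z(0)-E\log m(T)<\infty.$$
The integrability statements now follow from (3.7). □

From now on, $\lambda_{d+1}$ denotes the consumption multiplier of this solution.

## 4. The integrability of the multiplier

For $0\le\varepsilon<k$ and $s>0$, define
$$B_\varepsilon=\{\pi:(\pi,c)\in B\text{ for some }c\ge\varepsilon\},$$
$$\rho(s,\varepsilon)=\sup\{\operatorname{dist}(\pi,B_\varepsilon):\pi\in B_0,\ |\pi|\le s\},$$
with $\sup\emptyset=0$. Thus $\rho(s,\varepsilon)$ measures how far a portfolio of size at most $s$ may have to move to permit consumption at rate $\varepsilon$. Estimates of $\rho$ are error bounds in the sense of Hoffman [6].

For $1\le p<\infty$, condition $(G_p)$ requires that for some $\eta\in(0,k\wedge1)$,
$$\rho\big(\eta\,U_1'(\varepsilon)^{p/2},\varepsilon\big)\le\eta^{-1}\varepsilon\,U_1'(\varepsilon)^{1-p/2},\qquad0<\varepsilon<\eta.\tag{4.1}$$
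Condition $(G_\infty)$ requires that $\rho(\cdot,\eta)\equiv0$ for some such $\eta$. Finally, let $\delta^+$ be defined like $\delta$, with $B$ replaced by $B^+=B\cap\{c\ge0\}$.

**Theorem 4.1.** *Assume (2.2), and let $1\le p\le\infty$.*

*(1) If $(G_p)$ holds, then $\lambda_{d+1}\in L^p(0,T)$ a.s., for every market and initial wealth. Moreover $\lambda_{d+1}\in L^p$ if, in addition,*
$$U_1'(cx)\le MU_1'(c)\,U_2'(x),\qquad0<c\le1,\ x>0.\tag{4.2}$$

*(2) Suppose that $(G_p)$ fails and that $U_1,U_2$ are not both logarithmic. Then for every market and every $\varepsilon>0$, there are an $\varepsilon$-perturbation and an initial wealth for which $\lambda_{d+1}\notin L^p(0,T)$ a.s.*

*(3) Suppose that $d\ge2$ and that $U_1,U_2$ are not both logarithmic. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(s)/s\to\infty$. There is a closed convex cone $B$ with vertex $(0,1)$, containing $(0,c)$ for all $c\le1$, with the following property. For every market and every $\varepsilon>0$, there are an $\varepsilon$-perturbation and an initial wealth for which*
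$$\int_0^T\Phi(|\lambda_{d+1}(t)|)\,dt=\infty\quad\text{a.s.}$$

*(4) Suppose that $\delta^+$ is continuous on $\{\delta^+<\infty\}$, as it is when $B^+$ is compact or polyhedral. Then $\lambda_{d+1}\in L^2(0,T)$ a.s., for every market and initial wealth. If also $b=1$, or if $U_1'/U_2'$ is bounded, then $\widetilde\lambda\in L^2$.*

**Remark 1.** Condition (4.2) holds when $U_1'$ and $U_2'$ are within constant factors of the same power of $x$. For such utilities, not both logarithmic, $(G_p)$ is therefore also necessary and sufficient for $\lambda_{d+1}$ always to lie in $L^p$.

**Remark 2.** For the cone in part (3), $\delta$ is nonnegative and equals $-\gamma_{d+1}$ on its effective domain. This cone thus meets all the assumptions placed on the constraint in [13]. With $\Phi(s)=s\log(1+s)$, the multiplier belongs to no $L^p$ with $p>1$. Comparing with part (4), it matters whether continuity is assumed for $\delta$ or for $\delta^+$.

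**Remark 3.** The logarithmic exception is necessary. If both utilities are logarithmic, then $Z$ is deterministic, $z=0$ and $h$ is bounded. By (3.7), $\lambda_{d+1}$ is then bounded for every $B$.

### 4.1. The proof of Theorem 4.1

We call $\nu\in\mathbb R^d$ a *slope* at $(\pi,c)\in B$ if $(\nu,1)$ is an outward normal there, that is,
$$c'-c\le\nu^\top(\pi-\pi')\qquad\text{for all }(\pi',c')\in B.\tag{4.3}$$
Where $\kappa\le1$ we have $|\lambda_{d+1}|\le1$. Where $\kappa>1$, (S1) says that $\nu=-\lambda/(\kappa-1)$ is a slope at the optimal strategy.

#### 4.1.1. The proof of part (1)

**Lemma 4.2.** *We have $U_2'(X(t))\le MY(t)$. If $\bar c:=\sup\{c:(\pi,c)\in B\}$ is finite, then also $(T-t)U_1'(X(t))\le MY(t)$.*

*Proof.* The process $HX$ is a nonnegative supermartingale, and the market coefficients are bounded. By the maximal inequality, there is a constant $\Lambda$, independent of $t$, such that the event
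$$\{X(s)\le\Lambda X(t)\text{ and }\bar X(s)\ge\bar X(t)/\Lambda\text{ for all }s\in[t,T]\}$$
has probability at least $1/2$ given $\mathcal F_t$. By (3.1), $Y(t)\bar X(t)\ge\langle U'(C)\bar C\rangle_t$. Restrict the expectation to this event and use (2.2). The terminal term gives the first bound. The time integral, with $C\le\bar cX$, gives the second. □

*Proof of part (1).* By (S2) and (2.2),
$$\kappa\le\Gamma\,U_1'(c\wedge1),\qquad\Gamma=1+\sup_{t\le T}\frac{1\vee X(t)^{-b}}{Y(t)}<\infty\quad\text{a.s.}$$
Under (4.2), Lemma 4.2 gives the same inequality with a constant $\Gamma\ge1$.

Consider a point $(t,\omega)$ at which $\kappa>\kappa_0:=2+2^b\Gamma U_1'(\eta)$. Put $u=\kappa/(2^b\Gamma)$ and $\varepsilon=I_1(u)$, so that $\varepsilon<\eta$. Then
$$U_1'(c\wedge1)\ge2^bu\ge U_1'(\varepsilon/2),$$
and hence $c\le\varepsilon/2$. By (4.3),
$$|\nu|\operatorname{dist}(\pi,B_\varepsilon)\ge\varepsilon/2.$$
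Under $(G_\infty)$ this is impossible, so $\kappa\le\kappa_0$ a.e.

For finite $p$, (4.1) shows that either $|\pi|>\eta u^{p/2}$ or $|\nu|\ge\frac\eta2u^{p/2-1}$. In the second case, $|\lambda|=(\kappa-1)|\nu|\ge\frac\eta4u^{p/2}$. Therefore
$$\kappa^p\le\kappa_0^p+16\eta^{-2}(2^b\Gamma)^p\,(|\pi|^2+|\lambda|^2)\quad\text{a.e.}$$
Both assertions follow from Theorem 3.2. □

#### 4.1.2. The proof of parts (2) and (3)

We first show that the interest rate affects the marginal value of wealth. We then show that it can move this value to a prescribed target.

**Lemma 4.3.** *Suppose that $U_1,U_2$ are not both logarithmic. For every market and every $\varepsilon>0$, some $\varepsilon$-perturbation changes $V'(x)$ for some $x>0$.*

*Proof.* Let $\phi$ be progressively measurable with $|\phi|\le\varepsilon$, and put $A(t)=\int_0^t\phi(v)\,dv$. For $|s|\le1$, let $V^s$ be the value function for the rate $r+s\phi$. Use the optimal strategy and the dual minimizer of the original market in this new market. By (2.7),
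$$\langle U(e^{sA}C)\rangle_0\le V^s(x)\le\big\langle\widetilde U(e^{-sA}U'(C))\big\rangle_0+xY(0),$$
with equality at $s=0$. By (2.2) and (2.4), the $s$-derivatives of both integrands are dominated by $Mm$, where $m=CU'(C)$. Both derivatives equal $Am$ at $s=0$. Hence
$$\frac{d}{ds}V^s(x)\Big|_{s=0}=\langle Am\rangle_0=E\int_0^T\phi Z\,dt.$$

Suppose that the lemma is false. Then $V^s(x)-V^0(x)$ is independent of $x$ for every $\phi$, and so $Z$ is independent of $x$. The same is then true of $h$, $z$ and $m$. By (3.6), it is also true of the optimal strategy.

The optimal stream from $x$ is thus $xC^1$, where $C^1$ is the optimal stream from wealth $1$. Consequently $xC^1U'(xC^1)=m$ for all rational $x>0$, both a.e. and at time $T$. By continuity, both utilities are logarithmic, a contradiction. □

Let $r^0,r^1$ be two bounded interest rates, with $\theta$ and $\sigma$ fixed, and let $(\tau,\xi)$ be as in Section 3. For an $\mathcal F_\tau$-measurable $\chi$ with values in $[0,1]$, put
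$$r^{(\chi)}=r^0+\chi\,(r^1-r^0)1_{(\tau,T]}.$$
Let $y(\chi)$ be the value $Y(\tau)$ of a solution from $(\tau,\xi)$ for this rate. The next lemma is a conditional intermediate value theorem, as in [5].

**Lemma 4.4.** *The variable $y(\chi)$ is well defined. If $\zeta$ is $\mathcal F_\tau$-measurable and $y(0)\le\zeta\le y(1)$, then $y(\chi)=\zeta$ for some $\chi$.*

*Proof.* Take solutions for $\chi$ and $\chi'$, with conditional utilities $v=\langle U(C)\rangle_\tau$ and $v'=\langle U(C')\rangle_\tau$. Put $\beta=T\|r^1-r^0\|_\infty|\chi-\chi'|$.

Running the first strategy in the second market from wealth $s\xi$ produces a stream of at least $se^{-\beta}C$. Running the second strategy in the first market from wealth $e^\beta\xi$ produces at least $C'$. By (2.4) and (3.2),
$$v+\ell(se^{-\beta})\,\xi y(\chi)\le v'+(s-1)\,\xi y(\chi'),\qquad v'\le v+(e^\beta-1)\,\xi y(\chi).$$
Thus, for every $s>0$,
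$$\big[\ell(se^{-\beta})+1-e^\beta\big]\,y(\chi)\le(s-1)\,y(\chi').$$
Use this for $s$ on both sides of $1$, and note that $\ell(s)/(s-1)\to1$ as $s\to1$. We obtain two facts. First, $y(\chi)=y(\chi')$ on $\{\chi=\chi'\}$. Second, $y(\chi_n)\to y(\chi)$ a.s. whenever $\chi_n\to\chi$ a.s.

The family $\{\chi:y(\chi)\le\zeta\text{ a.s.}\}$ therefore contains $0$ and is closed under maxima and increasing limits. So it contains its essential supremum $\chi^*$.

On $\{\chi^*=1\}$ we have $y(\chi^*)=y(1)\ge\zeta$. On $\{\chi^*<1\}$, maximality and the first fact give $y((\chi^*+1/n)\wedge1)>\zeta$ a.s. Letting $n\to\infty$ shows that $y(\chi^*)=\zeta$. □

These lemmas allow us to make a prescribed behaviour optimal.

**Proposition 1.** *Suppose that $U_1,U_2$ are not both logarithmic. Let $\nu_n$ be a slope at $(\pi_n,c_n)\in B$, where $0<c_n\to0$, and put*
$$u_n=U_1'(c_n),\qquad w_n=1+|\pi_n|+u_n|\nu_n|.$$
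*Let $\Delta_n>0$ satisfy $\sum\Delta_nw_n^2<\infty$, and put $t_n=\sum_{j\ge n}\Delta_j$. For every market and every $\varepsilon>0$, there are an $\varepsilon$-perturbation, an initial wealth and a stopping time $\tau>0$ such that the solution satisfies, for all $n$,*
$$(\pi,c)=(\pi_n,c_n),\qquad|\lambda_{d+1}|\ge u_n/M\qquad\text{a.e. on }(t_{n+1},t_n]\cap[0,\tau].$$

*Proof.* We proceed in three steps.

*Step 1: two barriers.* By Lemma 4.3, the given rate and one of its $\varepsilon$-perturbations can be labelled $r^0,r^1$ so that their value functions satisfy $V_0'(x)<V_1'(x)$ for some $x$. By continuity, we can choose $x_0<x<x_1$ and $y$ with
$$V_0'(x_0)<y<V_1'(x_1).$$
Let $(X^i,Y^i)$ be the solution from $(0,x_i)$ for the rate $r^i$.

*Step 2: the forward construction.* Fix a large index $n_0$ such that $t_{n_0}<T$, and such that $c_n\le k/2$ and $u_n\ge1$ for $n\ge n_0$. By (4.3), $k/2\le|\nu_n||\pi_n-\bar\pi|$, and hence $u_n\le Mw_n^2$.

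For $n\ge n_0$, put $(\pi,c,\nu,u)=(\pi_n,c_n,\nu_n,u_n)$ on $(t_{n+1},t_n]$. Then
$$\int_0^{t_{n_0}}\big(|\pi|^2+u^2|\nu|^2+u\big)\,dt<\infty.\tag{4.4}$$
Let $X$ be the wealth of $(\pi,c)$ from $x$ for the rate $r^0$. Let $Y$ solve the linear equation
$$dY=-Y(r^0dt+\theta^\top dW)+\big(U_1'(cX)-Y\big)\big[(\sigma^{-1}\nu)^\top dW-(\nu^\top\pi+c)\,dt\big],\tag{4.5}$$
with $Y(0)=y$. The ratio $U_1'(cX)/u$ has bounded paths by (2.2). So (4.4) ensures that (4.5) has a continuous solution on $[0,t_{n_0}]$.

Let $\tau$ be the first time at which one of $X,Y,X^0,Y^0,X^1,Y^1$ has moved by $\eta_0$ from its initial value, capped at $t_{n_0}$. Then $\tau>0$ a.s. Choose $\eta_0>0$ so small, independently of $n_0$, that on $[0,\tau]$ all six processes are bounded away from zero and
$$X^0<X<X^1,\qquad Y^0<Y<Y^1.\tag{4.6}$$

On $[0,\tau]$ put $\kappa=U_1'(cX)/Y$ and $\widetilde\lambda=(1-\kappa)(\nu,1)$. By (2.2), $u/M\le\kappa\le Mu$, with $M$ independent of $n_0$. We may therefore take $n_0$ so large that $\kappa\ge2$.

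Now (4.3) gives $\delta(\widetilde\lambda)=(\kappa-1)(\nu^\top\pi+c)$, which is (S1). By (4.4), $\widetilde\lambda$ is a dual process on $[0,\tau]$, and (4.5) is exactly equation (2.5) for it. Condition (S2) holds on this interval by definition. The process in (S3) is a local martingale by (S1) and is bounded by (4.4), so it is a martingale on $[0,\tau]$.

*Step 3: the continuation.* Take $\xi=X(\tau)$ in Lemma 4.4. By (3.3) and (4.6),
$$y(0)\le Y^0(\tau)<Y(\tau)<Y^1(\tau)\le y(1).$$
Hence $y(\chi)=Y(\tau)$ for some $\chi$. The rate $r^{(\chi)}$ lies between $r^0$ and $r^1$, so it defines an $\varepsilon$-perturbation of the given market.

After $\tau$, follow the solution from $(\tau,\xi)$ for this rate. Both $X$ and $Y$ match at $\tau$, so the two pieces form a solution from $(0,x)$. By Theorem 3.2, it is the only one. On $[0,\tau]$ it satisfies $|\lambda_{d+1}|=\kappa-1\ge\kappa/2$, which proves the claim. □

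It remains to produce small slopes when the error bound fails. Arguments of this kind are standard in convex analysis; see [11].

**Lemma 4.5.** *Let $0<\varepsilon<k$ and $\pi^0\in B_0$, and suppose that $D=\operatorname{dist}(\pi^0,B_\varepsilon)>0$. Then some point $(\pi,\varepsilon)\in B$ has a slope $\nu$ with*
$$|\nu|\le\varepsilon/D,\qquad|\pi|\le2|\pi^0|+|\bar\pi|.$$

*Proof.* The function $\psi(c)=\inf\{|\pi-\pi^0|:(\pi,c)\in B\}$ is convex. It vanishes at a point of $[0,\varepsilon)$, and $\psi(k)\le|\bar\pi-\pi^0|$. Hence $D\le\psi(\varepsilon)\le|\bar\pi-\pi^0|$, and $\psi$ has a subgradient $g\ge D/\varepsilon$ at $\varepsilon$.

Let $\pi$ attain $\psi(\varepsilon)$. Then $(\pi,\varepsilon)$ minimizes $|\pi'-\pi^0|-gc'$ over $(\pi',c')\in B$. The first-order condition is (4.3) with $\nu=(\pi^0-\pi)/(g|\pi^0-\pi|)$. □

*Proof of part (2).* Let $p<\infty$. For each large $n$, (4.1) fails with $\eta=1/n$ at some $c_n\in(0,1/n)$. Lemma 4.5 gives a point $(\pi_n,c_n)\in B$ and a slope $\nu_n$ with
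$$u_n|\nu_n|\le u_n^{p/2}/n,\qquad|\pi_n|\le2u_n^{p/2}/n+|\bar\pi|.$$
Thus $w_n^2=o(u_n^p)$. Passing to a subsequence, we may assume that $2^nw_n^2\le u_n^p$.

Apply Proposition 1 with $\Delta_n=2^{-n}w_n^{-2}$. Almost surely, all but finitely many of the intervals $(t_{n+1},t_n]$ lie in $[0,\tau]$. Each of these contributes at least $\Delta_nu_n^pM^{-p}\ge M^{-p}$ to $\int_0^T|\lambda_{d+1}|^pdt$. So this integral is infinite.

If $(G_\infty)$ fails, Lemma 4.5 gives a slope at some point with $c_n=1/n$, for every large $n$. The same choice of $\Delta_n$ makes $\lambda_{d+1}$ essentially unbounded a.s. □

*Proof of part (3).* Choose $c_n\downarrow0$ in $(0,1)$ so fast that $u_n=U_1'(c_n)$ satisfies $u_n\ge1$ and $\Phi(u_n/n)\ge4^nu_n$. Put $v_n=(2^nu_n)^{1/2}$. Writing $\pi^{(i)}$ for the coordinates of $\pi$, define
$$B=\Big\{(\pi,c):\ \pi^{(1)}\ge0,\ c\le1,\ |\pi^{(2)}|\le\sum_{j\ge1}2^{-j}\min\big(\pi^{(1)},(1-c)v_j\big)\Big\}.$$
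The sum is continuous, concave and positively homogeneous in $(\pi^{(1)},1-c)$. So $B$ is a cone of the stated form.

With $S_n=\sum_{j\le n}2^{-j}v_j$, every point of $B$ satisfies
$$\pi^{(2)}\le(1-c)S_n+2^{-n}\pi^{(1)}.$$
Equality holds at the point $(\pi_n,c_n)\in B$, where
$$\pi_n=(1-c_n)\,(v_n,\ S_n+2^{-n}v_n,\ 0,\dots,0).$$
Hence $\nu_n=S_n^{-1}(-2^{-n},1,0,\dots,0)$ is a slope there.

We have $|\pi_n|\le2v_n$. Since $S_n\ge2^{-n}v_n$, we also have $u_n|\nu_n|\le2v_n$. Therefore $w_n^2\le25\cdot2^nu_n$, and Proposition 1 applies with $\Delta_n=4^{-n}/u_n$. Almost surely, for all large $n$, the $n$th interval contributes at least $\Delta_n\Phi(u_n/n)\ge1$ to the integral. □

#### 4.1.3. The proof of part (4)

Put $g=U_1'(X)/Y$. When the two utilities differ, $g$ can be large near time $T$. The following estimate, proved in the Appendix, controls this effect.

**Proposition 2.** *If $b=1$ and $\bar c<\infty$, then $g\in L^2$.*

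*Proof of part (4).* By homogeneity and continuity at the origin, there is a constant $M_0$ such that $\delta^+(\widetilde\gamma)\le M_0|\widetilde\gamma|$ whenever $\delta^+(\widetilde\gamma)<\infty$.

Let $\nu$ be a slope at $(\pi,c)\in B^+$. Since $c'\ge0$ on $B^+$, we have $\delta^+(-\nu,0)\le\delta^+(-\nu,-1)<\infty$. Hence
$$\nu^\top\pi\le M_0|\nu|,\qquad\nu^\top\pi'+c'\le M_0(1+|\nu|)\quad\text{for all }(\pi',c')\in B^+.\tag{4.7}$$

If $\bar c=\infty$, fix $(\pi',c')\in B^+$ with $c'\ge M_0+1$. The second inequality in (4.7) gives $|\nu|\ge1/M$ for every slope. Thus $\kappa\le1+M|\lambda|$, which lies in $L^2$.

Now let $\bar c<\infty$. Where $c\le k/2$ and $\kappa>1$, (4.3) and (4.7) give $k/2\le(M_0+|\bar\pi|)|\nu|$. Where $c>k/2$, (S2) and (2.2) give $\kappa\le Mg$. Altogether,
$$\kappa\le1+M|\lambda|+Mg.$$
The process $g$ has continuous paths. If $U_1'/U_2'$ is bounded, then $g$ is bounded by Lemma 4.2. If $b=1$, then $g\in L^2$ by Proposition 2. Theorem 3.2 completes the proof. □

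## 5. Examples and discussions

In this section the utilities satisfy (2.2) and are not both logarithmic. We say that $B$ has *exponent* $p^*$ if $(G_p)$ holds exactly for $p\le p^*$. By Theorem 4.1, $p^*$ is then the largest $p$ for which the paths of $\lambda_{d+1}$ lie in $L^p(0,T)$ for all markets and initial wealths. Under (4.2), the same is true for $L^p$.

We write $\asymp$ for equality up to constant factors. For $0\le\alpha<1$, (4.1) shows that
$$\rho(s,\varepsilon)\asymp\varepsilon s^\alpha\ \text{ for large }s\text{ and small }\varepsilon\quad\Longrightarrow\quad p^*=\frac2{1+\alpha}.\tag{5.1}$$

### 5.1. The relative value at risk constraint

Fix constant reference parameters $r_0\ge0$, $\theta_0$ and an invertible $\sigma_0$. Fix also a period $\Delta t$, a loss limit $R\in(0,1)$ and a confidence level above $1/2$, with normal quantile $z_0>0$. The constraint of [13, Section 5.1] can be written as
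$$B=\{(\pi,c):c+f(\sigma_0^\top\pi)\le c_0\},\qquad f(v)=q|v|-\theta_0^\top v,$$
where $q=z_0/\sqrt{\Delta t}$ and $c_0=r_0-\log(1-R)/\Delta t>0$. We keep this set fixed as the market varies.

**Corollary 1.** *The exponent of $B$ is $4/3$ if $d\ge2$ and $|\theta_0|=q$. In all other cases it is $2$.*

*Proof.* We may use the coordinates $v=\sigma_0^\top\pi$, in which $B_\varepsilon=\{f\le c_0-\varepsilon\}$. Let $\varepsilon\le c_0/2$ and $v\in B_0\setminus B_\varepsilon$, and let $v'$ be the projection of $v$ onto $B_\varepsilon$.

Then $f(v')=c_0-\varepsilon$ and $|v'|\le|v|$, and $v-v'$ is a positive multiple of $\nabla f(v')$. By convexity,
$$\frac{f(v)-f(v')}{|\nabla f(v)|}\le|v-v'|\le\frac{\varepsilon}{|\nabla f(v')|}.\tag{5.2}$$
The numerator on the left equals $\varepsilon$ when $f(v)=c_0$.

If $|\theta_0|\ne q$ or $d=1$, then $|\nabla f|$ is bounded and bounded away from zero on $\{f>0\}$. So $\rho\asymp\varepsilon$.

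If $|\theta_0|=q$, then $|\nabla f(v)|^2=2qf(v)/|v|$. For $d\ge2$, the set $\{f=c_0\}$ is a paraboloid and contains points of every large norm. So (5.2) gives $\rho\asymp\varepsilon s^{1/2}$. In both cases the result follows from (5.1). □

By Theorem 4.1(2), these exponents are already sharp among arbitrarily small perturbations of the reference Black-Scholes market. When $|\theta_0|<q$, the set $B^+$ is compact, so Theorem 4.1(4) also applies.

### 5.2. Discussions on the shape of the constraint

For separate constraints on investment and consumption, $B$ is a product set. Then $\rho\equiv0$ and $p^*=\infty$. For the coupled no-borrowing constraint $\mathbf 1^\top\pi+c\le1$ of [7], we have $\rho(s,\varepsilon)=\varepsilon/\sqrt d$ for $s\ge1$. One linear coupling thus lowers the exponent from $\infty$ to $2$.

For $d=2$ and $0<\alpha<1$, consider the cone
$$B=\{\pi^{(1)}\ge0,\ c\le1,\ |\pi^{(2)}|\le(\pi^{(1)})^\alpha(1-c)^{1-\alpha}\}.$$
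Moving $\pi^{(2)}$ alone gives $\rho\le\varepsilon s^\alpha$. Conversely, the weighted arithmetic-geometric mean inequality shows that every point of $B_\varepsilon$ satisfies
$$\pi^{(2)}\le\alpha v^{\alpha-1}\pi^{(1)}+(1-\alpha)(1-\varepsilon)v^\alpha,\qquad v\ge1.$$
Hence $(v,v^\alpha)\in B_0$ is at distance at least $(1-\alpha)\varepsilon v^\alpha/\sqrt2$ from $B_\varepsilon$. By (5.1), $p^*=2/(1+\alpha)$.

Risk aversion can also affect the exponent. For the ball $|\pi|^2+c^2\le1$ we have $\rho\asymp\varepsilon^2$. With $U_1'(x)=x^{-\beta}$ and $\beta>0$, (4.1) gives $p^*=2+2/\beta$. Together with Theorem 4.1(3), these examples show that every number in $[1,\infty]$ occurs as an exponent.

## 6. Concluding remarks

For bounded Brownian markets and utilities satisfying (2.2), we have determined when the paths of the consumption multiplier always lie in $L^p$. Apart from the logarithmic investor, the answer is an error bound for the constraint near zero consumption. The nonreflexive space of [13] is needed for general constraints, while $L^2$ suffices for compact or polyhedral ones and the utilities of [13].

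Our counterexamples use a random interest rate, and we make no claim of sharpness for deterministic coefficients. Without (4.2), our exact criterion concerns paths only. An exact criterion for integrability in expectation in that case remains open.

## 7. Appendix

**Proof of Proposition 2.** By (2.2), we can choose $\Lambda_0>1$ such that $U'(x/\Lambda_0)\ge3U'(x)$ for all $x$. Put
$$\Lambda=16\Lambda_0,\qquad\vartheta=(2\Lambda)^{-2/a}.$$

*Step 1: large losses are unlikely near $T$.* For a stopping time $\tau<T$, define
$$\varsigma=\inf\{t\ge\tau:X(t)\le X(\tau)/\Lambda\},\qquad A_\tau=\{\varsigma\le T-\vartheta(T-\tau)\}.$$
We claim that for some $T'<T$,
$$P(A_\tau|\mathcal F_\tau)\le\frac1{2\Lambda}\qquad\text{whenever }T'\le\tau<T.\tag{A.1}$$

On $[\tau,T]$ let $N=H/H(\tau)$. Put $(D,D^0)=(\bar cX,\bar cX(\tau))$ before time $T$, and $(D,D^0)=(X(T),X(\tau))$ at time $T$. Define
$$m^0=D^0U'(D^0),\qquad F=\widetilde U(NU'(D^0))+NU'(D^0)D-U(D)\ge0.$$
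We estimate the three terms of $F$ in turn. By (2.4) and $\widetilde U'=-I$,
$$\widetilde U(NU'(D^0))\le U(D^0)-m^0+|N-1|\big(1+(K/N)^{1/a}\big)m^0.$$
Since $NX$ is a supermartingale, $\langle NU'(D^0)D\rangle_\tau\le\langle m^0\rangle_\tau$.

For the third term, let $C'$ be the stream of a constant strategy $(\pi',c')\in B$ with $c'>0$, started from $X(\tau)$. Since $D\ge C$, (3.2) and (2.4) with $b=1$ give
$$\langle U(D)\rangle_\tau\ge\langle U(C')\rangle_\tau\ge\big\langle U(D^0)+m^0\log(C'/D^0)\big\rangle_\tau.$$
Combining these bounds, we obtain
$$\langle F\rangle_\tau\le\Big\langle m^0\Big[|N-1|\big(1+(K/N)^{1/a}\big)-\log\frac{C'}{D^0}\Big]\Big\rangle_\tau\le\varepsilon'\langle m^0\rangle_\tau.\tag{A.2}$$
Here $\varepsilon'$ can be made arbitrarily small, uniformly in $\tau\ge T'$. Indeed, $m^0$ is $\mathcal F_\tau$-measurable and the coefficients are bounded, so it suffices to take $c'$ close to $\bar c$ and then $T'$ close to $T$.

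On the other hand, suppose that $N\le2$ and $D\le D^0/(2\Lambda_0)$. Testing the supremum that defines $\widetilde U$ at $D^0/\Lambda_0$ gives
$$F\ge\big[U'(D^0/\Lambda_0)-2U'(D^0)\big]\,(D^0/\Lambda_0-D)\ge\frac{m^0}{2\Lambda_0}.\tag{A.3}$$

On $A_\tau$, the maximal inequality shows that $NX\le2N(\varsigma)X(\varsigma)$ throughout $[\varsigma,T]$, with probability at least $1/2$ given $\mathcal F_\varsigma$. If in addition $N$ stays in $[1/2,2]$, then $X\le8X(\tau)/\Lambda$ on $[\varsigma,T]$. In that case (A.3) holds on this interval, and
$$\int_\tau^TF\,dt+F(T)\ge\frac{\vartheta}{2\Lambda_0}\langle m^0\rangle_\tau.$$
Comparing with (A.2), we find
$$P(A_\tau|\mathcal F_\tau)\le\frac{4\Lambda_0\varepsilon'}{\vartheta}+2P\big(N\text{ leaves }[1/2,2]\,\big|\,\mathcal F_\tau\big).$$
The last probability tends to zero uniformly as $T'\uparrow T$. This proves (A.1).

*Step 2: a negative moment.* Start at a stopping time $\tau\in[T',T)$. If $A_\tau$ occurs, restart at $\varsigma$ and repeat. Otherwise, stop at $T-\vartheta(T-\tau)$.

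By (A.1), the conditional probability of at least $n$ restarts is at most $(2\Lambda)^{-n}$. The procedure therefore ends at a stopping time $\tau'<T$ with $T-\tau'\le\vartheta(T-\tau)$, and
$$E\Big[\sup_{\tau\le s\le\tau'}\frac{X(\tau)}{X(s)}\,\Big|\,\mathcal F_\tau\Big]\le\sum_{n\ge0}\Lambda^{n+1}(2\Lambda)^{-n}=2\Lambda.$$
Starting from $T'$, we reach any $t\in[T',T)$ within $j$ such rounds, where $j$ is the least integer with $\vartheta^j(T-T')\le T-t$. Hence
$$E\Big[\sup_{T'\le s\le t}\frac{X(T')}{X(s)}\,\Big|\,\mathcal F_{T'}\Big]\le(2\Lambda)^j\le M(T-t)^{-a/2}.$$

Put $q=1-a^2$. Since $HX$ and $Y\bar X$ are supermartingales, Hölder's inequality shows that $\sup_tEX(t)^q$ and $EY(T')^q$ are finite. By Lemma 4.2, $U_1'(X(T'))\le MY(T')$. Since $b=1$,
$$U_1'(X(t))\le U_1'(X(T'))\Big(1\vee\frac{X(T')}{X(t)}\Big).$$
It follows that
$$E\big[X(t)^q+U_1'(X(t))^q\big]\le M(T-t)^{-a/2},\qquad T'\le t<T.\tag{A.4}$$

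*Step 3: conclusion.* Considering $x\ge1$ and $x\le1$ separately in (2.2), with $b=1$, we obtain
$$\frac{U_1'(x)}{U_2'(x)}\le M\big(x^{1-a}+U_1'(x)^{1-a}\big).$$
By Lemma 4.2, $g\le M/(T-t)$ and $g\le MU_1'(X)/U_2'(X)$. In particular, $g$ is bounded on $[0,T']$.

For $t\ge T'$, multiply these two bounds, raised to the powers $1-a$ and $1+a$ respectively. Then (A.4) gives
$$Eg(t)^2\le M(T-t)^{a-1}E\big[X(t)^q+U_1'(X(t))^q\big]\le M(T-t)^{a/2-1}.$$
The right side is integrable on $[T',T)$. □
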